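\documentclass[11pt]{article}

\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\bL}{\hat\beta_{\mathrm L}}
\newcommand{\bM}{\hat\beta_{\mathrm M}}
\newcommand{\lL}{\lambda_{\mathrm L}}
\DeclareMathOperator{\Leb}{Leb}
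\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{Margin Weighted Refitting after Arbitrary Selection:\\
Prediction Bounds without $\log p$\\ in Well Conditioned Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider refitting on a data dependent set of variables in linear regression with Gaussian noise of known variance. If an independent copy of the response were available, least squares on the selected set would pay its approximation error plus $\sigma^2/n$ per selected dimension. Reusing the response can inflate this risk by a factor $\log p$. We show that the factor can be removed, for every selection rule and at every mean vector, when the sparse eigenvalues at twice the largest model size are bounded above and below. The refit is a weighted Lasso. Its weights record how often each variable stays selected when the response is shifted slightly along that variable's column, and after a Lasso first stage they have a closed form. For sparse signals and nearly orthogonal designs, the constant in front of the approximation error can be taken close to one. For orthogonal designs we determine the optimal order of the price paid in the variance term. We also show that every correction of the Lasso that depends only on its signed support loses a factor $\log p$, even on an orthogonal design, and that without a design condition no estimator matches the independent copy up to a constant.
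\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many regression procedures first select a set $E$ of variables and then refit on $E$ with the same response. After the Lasso \citep{tibshirani1996}, the purpose of the second stage is to undo shrinkage \citep{meinshausen2007,belloni2013,chzhen2019}. \citet{liu2026a} studies corrections of the form $(\Sigma_{n,E}+A^\top A)^{-1}\lL s$, where $\Sigma_{n,E}$ is the selected Gram matrix and $s$ is the sign vector. The prediction improvement is then a positive gain minus a noise term, whose mean would be zero if $(E,s)$ were independent of the noise. That paper bounds the noise term by localizing $(E,s)$ around a fixed model and counting the nearby models.

We ask whether the effect of this dependence can be removed by a better choice of refit. The natural benchmark is a statistician who selects $E$ from the same response $y$, and then receives an independent copy of $y$ on which to run least squares. When the selected columns are linearly independent, the risk of that procedure is $\cB+\cV$, where
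\begin{align*}
\cB\coloneqq\frac1n\EE\|(I-P_E)\mu\|_2^2,
\qquad
\cV\coloneqq\frac{\sigma^2}{n}\EE|E|.
\end{align*}
Here $\mu=\EE y$, and $P_E$ is the projection onto the selected columns. No estimator supported on $E$ has risk below $\cB$. For least squares on the original response, the bound of \citet[Theorem~4]{belloni2013} for a generic selector charges order $\sigma^2(\log p)/n$ for each falsely selected variable. Sample splitting avoids the logarithm, but it selects from less information and therefore changes $E$ and $\cB$.

Our main result is that, on well conditioned designs, the second copy is worth only a constant factor. Suppose that the noise is Gaussian with known variance, that $|E|\le m$, and that the normalized Gram matrices of at most $2m$ columns have eigenvalues in $[1/\kappa,\kappa]$. For every measurable selection rule we construct a refit $\bM$, supported on $E$, such that
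\begin{align}
\frac1n\EE\|X\bM-\mu\|_2^2\le(1+72\kappa^2)\,\cB+C\kappa\,\cV
\qquad\text{for every }\mu\in\R^n,
\label{eq:intro}
\end{align}
with a universal constant $C$. No condition is placed on signal strength, on localization of $E$, or on the stability of the rule, and $p$ may exceed $n$.

The construction treats the rule as a black box. For each $j\in E$, shift $y$ by at most one noise standard deviation along $X_j$, in both directions. The \emph{selection margin} $d_j$ is the smaller of the two fractions of shifts under which $j$ stays selected. The refit penalizes $|\beta_j|$ with a weight proportional to $d_j^{-1}\log(1/d_j)$. A variable that was selected because of unusually large noise typically has a small margin, so it is shrunk enough to cancel that noise. A variable with a large coefficient is rarely shrunk unless the rule also tends to miss it, and missed variables are already charged in $\cB$. A discrete version needs $O(\sqrt{\log p})$ runs of the rule per selected variable and allows $|E|>m$, at the cost of an explicit remainder. For a unique Lasso solution with $\lL>\sigma/(2\sqrt n)$, no reruns are needed.

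We complement \eqref{eq:intro} in three ways.
\begin{enumerate}[label=(\roman*)]
\item For $m$-sparse signals, the constant in front of $\cB$ can be taken close to one when $\kappa$ is close to one. On an orthogonal design, the same estimator has risk at most $(1+\eta)\cB+CK(\eta)\cV$ for all $\eta\in(0,1]$ at once. Here $K(\eta)=\eta^{-2}\log^2(e/\eta)$ for general rules and $K(\eta)=\eta^{-1}\log^2(e/\eta)$ for the Lasso. Both orders are optimal for bounds of this simultaneous form.
\item Every correction of the Lasso that is a function of $(E,s)$ loses a factor $\log p$ relative to $\cB+\cV$, already on an orthogonal design with a standard tuning level. This covers least squares refitting and all support indexed penalty families of \citet{liu2026a}. A diagonal penalty that also uses the sizes of the Lasso coefficients avoids the loss.
\item Some design condition is necessary. There are designs on which, with the Lasso as selector, every estimator loses a factor of order at least $\sqrt{\log\log p}$ relative to the independent copy.
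\end{enumerate}

Section~\ref{sec:setup} fixes the model and the benchmark. Sections~\ref{sec:estimator} and~\ref{sec:special} define the refit and identify it for familiar selectors. Section~\ref{sec:deterministic} bounds its loss by two sums over the selected variables. Section~\ref{sec:noise} controls both sums and proves the main theorem. Section~\ref{sec:lower} contains the lower bounds and the comparison with earlier work.

\section{Setup and Notation}
\label{sec:setup}

Write $[p]=\{1,\dots,p\}$ and $u_+=\max\{u,0\}$. For $F\subseteq[p]$, let $X_F$ contain the columns indexed by $F$, let $P_F$ be the orthogonal projection onto their span, and put $\Sigma_{n,F}=X_F^\top X_F/n$. The subvectors of $v$ on $F$ and on its complement are $v_F$ and $v_{-F}$. A vector is $m$-sparse if it has at most $m$ nonzero entries. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The letters $c,C$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$ refer to positive universal constants.

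\begin{assumption}[Gaussian model]
\label{ass:model}
The design $X\in\R^{n\times p}$ is fixed, with $\|X_j\|_2^2=n$ for all $j$. The response is
\begin{align*}
y=\mu+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2I_n),
\end{align*}
where $\mu\in\R^n$ is unknown and $\sigma>0$ is known.
\end{assumption}

This assumption is in force throughout. The linear model is the case $\mu=X\beta_0$. The prediction risk of an estimator is $R(\hat\beta)\coloneqq n^{-1}\EE\|X\hat\beta-\mu\|_2^2$.

\begin{definition}[Selectors and refits]
A \emph{selector} is a Borel map $y\mapsto E(y)\subseteq[p]$. It may depend on $X$ and $\sigma$ in any way, and it includes any data driven tuning. A \emph{refit} is an estimator $\hat\beta=\hat\beta(y)$ with $\hat\beta_{-E}=0$. A selector is \emph{monotone} if, whenever $j\in E(y)$, there is a sign $s_j$ such that $j\in E(y+ts_jX_j)$ for all $t\ge0$.
\end{definition}

With $\cB$ and $\cV$ as in the introduction, every refit satisfies
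\begin{align}
R(\hat\beta)=\cB+\frac1n\EE\|X\hat\beta-P_E\mu\|_2^2.
\label{eq:pythagoras}
\end{align}
If $y'$ is an independent copy of $y$, then conditioning on $y$ gives
\begin{align}
R_{\mathrm{ind}}\coloneqq\frac1n\EE\|P_{E(y)}y'-\mu\|_2^2
=\cB+\frac{\sigma^2}{n}\EE\rank(X_E).
\label{eq:independent}
\end{align}
This equals $\cB+\cV$ when the selected columns are linearly independent.

\begin{assumption}[Sparse eigenvalues]
\label{ass:design}
For an integer $m\ge1$ and a number $\kappa\ge1$, all eigenvalues of $\Sigma_{n,F}$ lie in $[1/\kappa,\kappa]$ whenever $1\le|F|\le2m$.
\end{assumption}

An orthogonal design satisfies Assumption~\ref{ass:design} with $m=p$ and $\kappa=1$. A matrix with independent Gaussian entries and normalized columns satisfies it with $\kappa\to1$, with probability tending to one, when $m\log(ep/m)=o(n)$; see \citet{baraniuk2008}.

Most proofs are written in \emph{standard units}. This means that we put $Z=X/\sqrt n$, divide $y$, $\mu$ and $\varepsilon$ by $\sigma$, and use the coefficients $b=\sqrt n\beta/\sigma$. The columns $Z_j$ then have unit length, the noise is standard, and all risks are multiplied by $n/\sigma^2$. In these units we write
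\begin{align*}
\xi_j\coloneqq Z_j^\top\varepsilon\sim N(0,1),\qquad q_j\coloneqq\PP(j\in E).
\end{align*}

\section{The Margin Weighted Refit}
\label{sec:estimator}

Fix a resolution $N\in\{1,2,\dots\}\cup\{\infty\}$, with the convention $1/\infty=0$. Let $\nu_N$ be the uniform distribution on $\{1/N,2/N,\dots,1\}$ if $N$ is finite, and on $(0,1]$ if $N=\infty$.

\begin{definition}[Selection margins and weights]
For $j\in[p]$, define
\begin{align*}
d_j^{\pm}\coloneqq\nu_N\left\{t:\ j\in E\left(y\pm t\sigma X_j/\sqrt n\right)\right\},
\qquad d_j\coloneqq\min\{d_j^+,d_j^-\}.
\end{align*}
The weight of variable $j$ is
\begin{align*}
w_j\coloneqq\min\{T(d_j),N\},\qquad
T(d)\coloneqq\frac6d\log\frac1d,\qquad T(0)\coloneqq\infty.
\end{align*}
\end{definition}

The function $T$ decreases on $[0,1]$ and vanishes at one.

\begin{definition}[Margin weighted refit]
\label{def:refit}
If $|E|\le m$, let
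\begin{align}
\bM\in\underset{\substack{\beta\in\R^p\\ \beta_{-E}=0}}{\arg\min}
\left\{\frac1{2n}\|y-X\beta\|_2^2+\frac{\sigma}{\sqrt n}\sum_{j\in E}w_j|\beta_j|\right\}.
\label{eq:refit}
\end{align}
An infinite weight forces the corresponding coefficient to be zero. If $|E|>m$, let $\bM$ be a least squares refit on $E$.
\end{definition}

Under Assumption~\ref{ass:design}, problem \eqref{eq:refit} is strictly convex and has a unique solution. The estimator does not use $\kappa$, and for $N=\infty$ the penalty formula does not involve $p$. For finite $N$, the weights require $2N|E|$ further runs of the selector. Those runs affect only the weights; the selected set remains $E(y)$.

\section{Basic Properties and Special Cases}
\label{sec:special}

\subsection{Least Squares Refitting}

A variable that survives every shift has $d_j=1$ and $w_j=0$. If all selected variables do so, then $\bM$ is the least squares refit on $E$.

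\subsection{The Lasso}

Let $\bL$ minimize $\|y-X\beta\|_2^2/(2n)+\lL\|\beta\|_1$, with $\lL>0$ fixed. The \emph{Lasso selector} is the equicorrelation set, with its sign vector:
\begin{align*}
E=\left\{j:\ \left|X_j^\top(y-X\bL)\right|=n\lL\right\},\qquad
s=\sign\left(X_E^\top(y-X\bL)\right).
\end{align*}
On every design, the residual $y-X\bL$ is the Euclidean projection of $y$ onto $\{r:\|X^\top r\|_\infty\le n\lL\}$ \citep{tibshirani2012}. It is therefore unique and $1$-Lipschitz in $y$, and $E$ is well defined. The solution $\bL$ itself is unique when the columns are in general position \citep{tibshirani2013}.

\begin{proposition}[Lasso margins]
\label{prop:lasso}
The Lasso selector is monotone. If the Lasso solution is unique and $\lL>\sigma/(2\sqrt n)$, then for $j\in E$,
\begin{align*}
d_j=\nu_N\bigl((0,u_j]\bigr),\qquad u_j\coloneqq\sqrt n\,|\hat\beta_{\mathrm L,j}|/\sigma.
\end{align*}
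In particular, for $N=\infty$ the weights are $w_j=6u_j^{-1}\bigl(\log(1/u_j)\bigr)_+$.
\end{proposition}

\begin{proof}
Use standard units, in which the penalty level is $\ell=\sqrt n\lL/\sigma$. Let $r(y)$ be the residual, let $\hat b$ be a solution, and fix $j\in E(y)$. The KKT conditions give $s_j\hat b_j=u_j\ge0$. Put $y_t=y+ts_jZ_j$, and let $e_j$ be the $j$th coordinate vector. For $t\ge-u_j$, the vector $\hat b+ts_je_j$ has residual $r(y)$ at the response $y_t$, and its $j$th entry is zero or has sign $s_j$. It satisfies the KKT conditions at $y_t$, so $j\in E(y_t)$. This proves monotonicity.

Under the additional hypotheses, let $-1\le t<-u_j$. The Lipschitz property gives $s_jZ_j^\top r(y_t)\ge\ell-1>-\ell$. Suppose that $s_jZ_j^\top r(y_t)=\ell$. Applying the first paragraph at $y_t$ would produce a solution at $y$ whose $j$th entry has absolute value at least $-t>u_j$, contrary to uniqueness. Hence $j\notin E(y_t)$. One of $d_j^\pm$ therefore equals one, and the other equals $\nu_N((0,u_j])$.
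\end{proof}

After the Lasso, $\bM$ is thus an adaptive Lasso in the sense of \citet{zou2006}, with a particular weight function. Coefficients estimated above $\sigma/\sqrt n$ are left unpenalized. Remark~\ref{rem:adaptive} shows that the logarithm in the weight cannot simply be dropped.

\subsection{Other Selectors}

Marginal screening keeps the $m$ largest values of $|X_j^\top y|$, with ties broken by index. It is monotone, because a shift along $\sign(X_j^\top y)X_j$ increases the $j$th score at least as much as any other. Best subset selection, forward selection and the cross-validated Lasso with fixed folds are covered by the general form of our results, which does not use monotonicity. A randomized selector is covered by holding its random seed fixed during the reruns and averaging the resulting bounds.

\section{Prediction Error: A Deterministic Bound}
\label{sec:deterministic}

By \eqref{eq:pythagoras}, the task is to estimate $P_E\mu$. In standard units, let $b^E$ be the vector supported on $E$ with $Zb^E=P_E\mu$. Define
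\begin{align*}
U\coloneqq\sum_{j\in E}(|\xi_j|-w_j)_+^2,
\qquad
Q(b)\coloneqq\sum_{j\in E}\min\{w_j,|b_j|\}^2.
\end{align*}
The first sum is the noise that the weights fail to cover. The second is the cost of shrinking $b$. The following bound is a variant of the usual KKT argument for the weighted Lasso; compare \citet{zhang2010}.

\begin{proposition}[Uncovered noise and shrinkage cost]
\label{prop:deterministic}
Suppose that Assumption~\ref{ass:design} holds, that $|E|\le m$, and that the weights on $E$ are finite. In standard units, the solution $\tilde b$ of \eqref{eq:refit} satisfies
\begin{align*}
\|Z\tilde b-P_E\mu\|_2^2\le9\kappa\left\{U+Q(b^E)\right\}.
\end{align*}
\end{proposition}

\begin{proof}
Let $H=\{j\in E:|b_j^E|>w_j\}$. Write $b^E=b'+b''$, where $b'$ is supported on $H$ and $b''$ on $E\setminus H$, and put $h=\tilde b-b'$. Then $Q(b^E)=\|w_H\|_2^2+\|b''\|_2^2$ and $\tilde b-b^E=h-b''$. The KKT conditions read
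\begin{align*}
Z_j^\top Z(h-b'')=\xi_j-w_jz_j,\qquad z_j\in\partial|\tilde b_j|,\qquad j\in E.
\end{align*}
For $j\in E\setminus H$ we have $h_j=\tilde b_j$, and hence
\begin{align*}
h_j(\xi_j-w_jz_j)\le|h_j|\,(|\xi_j|-w_j)_+.
\end{align*}
For $j\in H$,
\begin{align*}
h_j(\xi_j-w_jz_j)\le|h_j|\left\{(|\xi_j|-w_j)_++2w_j\right\}.
\end{align*}
Summing over $E$ gives
\begin{align*}
\|Zh\|_2^2\le\|Zh\|_2\|Zb''\|_2+\|h\|_2\left(\sqrt U+2\|w_H\|_2\right).
\end{align*}
Since $\|h\|_2\le\sqrt\kappa\|Zh\|_2$ and $\|Zb''\|_2\le\sqrt\kappa\|b''\|_2$, it follows that
\begin{align*}
\|Z(\tilde b-b^E)\|_2\le\|Zh\|_2+\|Zb''\|_2
\le\sqrt\kappa\left(\sqrt U+2\|w_H\|_2+2\|b''\|_2\right).
\end{align*}
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Margin Control of the Noise Term}
\label{sec:noise}

We now bound the expectations of $U$ and $Q$ one variable at a time. These bounds do not count models and do not use Assumption~\ref{ass:design}.

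\subsection{Selection along a line}
\label{subsec:line}

Work in standard units and fix $j$. The vector $\varepsilon^\perp=\varepsilon-\xi_jZ_j$ is independent of $\xi_j$. Conditionally on $\varepsilon^\perp$, the set
\begin{align*}
S\coloneqq\{x\in\R:\ j\in E(\mu+\varepsilon^\perp+xZ_j)\}
\end{align*}
is a fixed Borel set. With $d^\pm(x)\coloneqq\nu_N\{t:x\pm t\in S\}$, we have
\begin{align*}
\{j\in E\}=\{\xi_j\in S\},\qquad d_j^\pm=d^\pm(\xi_j).
\end{align*}

\begin{proposition}[The weights cover the selected noise]
\label{prop:noise}
For every selector, every $\mu$ and every $j$,
\begin{align*}
\EE\left[(|\xi_j|-w_j)_+^2\one_{\{j\in E\}}\right]\le80\,q_j+e^{-N^2/2}.
\end{align*}
\end{proposition}

\begin{proof}
Condition on $\varepsilon^\perp$ and let $x>0$. Since $\nu_N((0,u])\le u$ for $u\ge0$, a set $D\subseteq(0,1]$ with $\nu_N(D)=d$ satisfies
\begin{align*}
\int_De^{tx}\,\nu_N(dt)
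&=d+\int_0^1xe^{ux}\,\nu_N\bigl(D\cap(u,1]\bigr)\,du\\
&\ge d+\int_0^dxe^{ux}(d-u)\,du=\frac{e^{dx}-1}{x}.
\end{align*}
Apply this to $D=\{t\in(0,1]:x-t\in S\}$. Because $\varphi(x)e^{tx}\le\sqrt e\,\varphi(x-t)$ for $0<t\le1$, Fubini's theorem gives
\begin{align*}
\int_0^\infty\frac{e^{d^-(x)x}-1}{x}\varphi(x)\,dx
\le\sqrt e\int\!\!\int_0^\infty\one_S(x-t)\varphi(x-t)\,dx\,\nu_N(dt)
\le\sqrt e\int_S\varphi.
\end{align*}
The same bound holds on $x<0$, with $d^+$ and $|x|$ in place of $d^-$ and $x$. Averaging over $\varepsilon^\perp$, we obtain
\begin{align}
\EE\,\frac{e^{d_j|\xi_j|}-1}{|\xi_j|}\le2\sqrt e\,q_j.
\label{eq:exponential}
\end{align}
Lemma~\ref{lem:weight} now yields $\EE(|\xi_j|-T(d_j))_+^2\le48\sqrt e\,q_j\le80q_j$. For finite $N$, truncating the weight adds at most
\begin{align*}
\EE(|\xi_j|-N)_+^2=2\int_0^\infty u^2\varphi(N+u)\,du\le e^{-N^2/2}.
\end{align*}
This proves the claim.
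\end{proof}

The bound is linear in $q_j$. Without the weights, $\EE[\xi_j^2\one_{\{j\in E\}}]$ can be of order $q_j\log(1/q_j)$, and this is the source of the factor $\log p$ for least squares.

To state the cost of the weights, define for $\eta\in(0,1]$
\begin{align}
K(\eta)\coloneqq
\begin{cases}
\eta^{-1}\log^2(e/\eta),&\text{if the selector is monotone},\\[2pt]
\eta^{-2}\log^2(e/\eta),&\text{otherwise}.
\end{cases}
\label{eq:K}
\end{align}

\begin{proposition}[Shrinkage is paid for by missed signal]
\label{prop:shrinkage}
For every selector, every $\mu$, every $j$, every deterministic $b\ge0$ and every $\eta\in(0,1]$,
\begin{align*}
\EE\left[\min\{w_j,b\}^2\one_{\{j\in E\}}\right]
\le\eta\min\{b,N\}^2(1-q_j)+CK(\eta)\,q_j.
\end{align*}
\end{proposition}

\begin{proof}
Since $w_j\le N$, we may assume $b\le N$. Denote the left side by $M$, and write $q=q_j$ and $a=b^2(1-q)$. Let $g=\min\{q,1-q\}^{3/4}$ for a monotone selector, and $g=(1-q)^{3/4}$ otherwise.

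\medskip\noindent\emph{Step 1: The tail of the weight.}
For $50\le t<N$, put $\delta_t=6(\log t)/t$. Then $1/N\le1/t\le\delta_t\le1/2$, and $T(\delta_t)=t\log(1/\delta_t)/\log t\le t$. Thus $w_j>t$ implies $d_j\le\delta_t$, and Lemma~\ref{lem:margin} gives
\begin{align*}
\PP(j\in E,\ w_j>t)\lesssim g\,\frac{\log t}{t}.
\end{align*}
For $t<50$, bound this probability by $q$. Integrating against $2t\,dt$ over $[0,b]$ shows that, for a universal $C_0$,
\begin{align}
M\le C_0q+C_0\,g\,bL(b),\qquad L(b)\coloneqq\log(e+b).
\label{eq:M}
\end{align}
Let $h=\log(e/\eta)$ and $b_1=C_1h/\eta$, so that $L(b_1)\le\{\log(e+C_1)+2\}h$. Choose the universal constant $C_1$ so large that $C_0L(b_1)/b_1\le\eta/2$ and that both $L(b)/b$ and $L(b)^2/b$ decrease on $[C_1,\infty)$.

\medskip\noindent\emph{Step 2: The case $b<b_1$.}
For any selector, $M\le b_1^2q\lesssim\eta^{-2}h^2q$. For a monotone selector, $g\le\sqrt{2q(1-q)}$, so the last term in \eqref{eq:M} is at most
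\begin{align*}
Ch\sqrt{aq}\le\eta a+C^2\eta^{-1}h^2q.
\end{align*}

\medskip\noindent\emph{Step 3: The case $b\ge b_1$.}
If $q\le1/2$, the last term in \eqref{eq:M} is at most $\eta b^2/2\le\eta a$. If $q>1/2$, use $x^{3/4}z^{1/4}\le x+z$ to bound it by
\begin{align*}
C_0a^{3/4}\frac{L(b)}{\sqrt b}
\le\eta a+\frac{C_0^4L(b_1)^4}{\eta^3b_1^2}
\le\eta a+C\eta^{-1}h^2q.
\end{align*}
Since $K(\eta)\ge\eta^{-1}h^2\ge1$, each case gives the stated bound.
\end{proof}

\subsection{Expectation bound}

\begin{theorem}[Refitting without an independent sample]
\label{thm:main}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:design} hold, and let $E$ be any selector. Consider either of the following settings.
\begin{itemize}
\item \emph{Exact margins:} $N=\infty$ and $|E|\le m$ almost surely. Set $\rho=0$.
\item \emph{Discrete margins:} $p\ge2$ and $N=\lceil2\sqrt{\log p}\,\rceil$, with no restriction on $|E|$. Set
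\begin{align*}
\rho=\frac{\sigma^2}{n}\left\{\frac1p+\log p\cdot\EE\left[|E|\one_{\{|E|>m\}}\right]\right\}.
\end{align*}
\end{itemize}
Then the following bounds hold with a universal constant $C$.
\begin{enumerate}[label=(\alph*)]
\item For every $\mu\in\R^n$,
\begin{align*}
R(\bM)\le(1+72\kappa^2)\,\cB+C\kappa\,(\cV+\rho).
\end{align*}
\item If $\mu=X\beta_0$ with $\beta_0$ $m$-sparse, then for every $\eta\in(0,1]$, with $K$ as in \eqref{eq:K},
\begin{align*}
R(\bM)\le\left[1+18\kappa^2\left\{\eta+(\kappa-1)^2\right\}\right]\cB
+C\kappa\left\{K(\eta)\cV+\rho\right\}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Use standard units, and write $\bar\rho=n\rho/\sigma^2$ and $G=\{|E|\le m\}$. When $N=\infty$, letting $\delta\downarrow0$ in Lemma~\ref{lem:margin} shows that the weights on $E$ are almost surely finite.

\medskip\noindent\emph{Step 1: A deterministic reference vector.}
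Let $b^*$ minimize $\|\mu-Zb\|_2$ over $m$-sparse vectors, and put $v=b^E-b^*$ on $G$. This vector is $2m$-sparse, and $v_{-E}=-b^*_{-E}$. On $G$ we also have $\|\mu-Zb^*\|_2\le\|(I-P_E)\mu\|_2$. Hence
\begin{align}
\|v\|_2^2\le\kappa\|P_E\mu-Zb^*\|_2^2\le4\kappa\|(I-P_E)\mu\|_2^2.
\label{eq:v-general}
\end{align}
In case (b), $Zb^*=\mu$, so the factor $4$ is absent and $Z_E^\top Zv=0$. With $F=E\cup\operatorname{supp}(b^*)$, the latter identity says that $v_E$ is a subvector of $(I-\Sigma_{n,F})v_F$. The matrix $I-\Sigma_{n,F}$ has operator norm at most $\kappa-1$. Thus, in case (b),
\begin{align}
\|v\|_2^2\le\kappa\|(I-P_E)\mu\|_2^2,\qquad\|v_E\|_2\le(\kappa-1)\|v\|_2.
\label{eq:v-sparse}
\end{align}

\medskip\noindent\emph{Step 2: Models of size at most $m$.}
Because $\min\{w_j,|b^E_j|\}\le\min\{w_j,|b_j^*|\}+|v_j|$, Proposition~\ref{prop:deterministic} gives, on $G$,
\begin{align*}
\|Z\tilde b-P_E\mu\|_2^2\le9\kappa U+18\kappa Q(b^*)+18\kappa\|v_E\|_2^2.
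\end{align*}
Summing Proposition~\ref{prop:noise} over $j$ yields
\begin{align*}
\EE U\le80\,\EE|E|+pe^{-N^2/2}\le80\,\EE|E|+\bar\rho.
\end{align*}
Since $b^*$ is deterministic, Proposition~\ref{prop:shrinkage} applies to each $|b^*_j|$ and yields
\begin{align*}
\EE Q(b^*)\le\eta\,\EE\sum_{j\notin E}\min\{|b_j^*|,N\}^2+CK(\eta)\EE|E|.
\end{align*}
On $G$, the sum on the right is at most $\|v_{-E}\|_2^2$. With exact margins, $G^c$ is a null event. With discrete margins, $G^c$ contributes at most $mN^2\PP(G^c)\lesssim\bar\rho$. Therefore
\begin{align}
\EE\left[\|Z\tilde b-P_E\mu\|_2^2\one_G\right]
\le{}&18\kappa\,\EE\left[\left(\|v_E\|_2^2+\eta\|v_{-E}\|_2^2\right)\one_G\right]\notag\\
&+C\kappa\left\{K(\eta)\EE|E|+\bar\rho\right\}.
\label{eq:on-G}
\end{align}

\medskip\noindent\emph{Step 3: Larger models.}
This step concerns only discrete margins. On $G^c$ the refit is least squares, so its fitted vector minus $P_E\mu$ equals $P_E\varepsilon$. Lemma~\ref{lem:least-squares} gives
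\begin{align*}
\EE\left[\|P_E\varepsilon\|_2^2\one_{G^c}\right]
\le4\log(4p^2)\,\EE\left[|E|\one_{G^c}\right]+\frac3p\lesssim\bar\rho.
\end{align*}

\medskip\noindent\emph{Step 4: Combination.}
Insert Steps 2 and 3 into \eqref{eq:pythagoras}. For (a), take $\eta=1$ in \eqref{eq:on-G} and use \eqref{eq:v-general}. For (b), use \eqref{eq:v-sparse}. Multiplying by $\sigma^2/n$ returns to the original units.
\end{proof}

\begin{remark}
The proof uses Assumption~\ref{ass:design} only for subsets of $E\cup\operatorname{supp}(b^*)$, where $E$ ranges over the attainable models of size at most $m$. For discrete margins, $\rho\lesssim\sigma^2(\log p)/(np)$ as soon as $\PP(|E|>m)\le p^{-2}$. See \citet[Theorem~3]{belloni2013} for bounds on the size of the Lasso model.
\end{remark}

\paragraph{Consequence for prediction improvement.}
By \eqref{eq:pythagoras}, no refit on the Lasso model can improve on the Lasso by more than $R(\bL)-\cB$, even if it is told $\mu$. Under the hypotheses of part (b),
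\begin{align*}
R(\bL)-R(\bM)\ge{}&\left\{R(\bL)-\cB\right\}-18\kappa^2\left\{\eta+(\kappa-1)^2\right\}\cB\\
&-C\kappa\left\{\eta^{-1}\log^2(e/\eta)\,\cV+\rho\right\}.
\end{align*}
This holds for every $\lL>0$. The shortfall from the ideal improvement involves neither the probability of recovering a reference model nor the number of models near it.

\subsection{Relation to generalized ridge refitting}
\label{subsec:ridge}

Suppose that the Lasso solution is unique and $\lL>\sigma/(2\sqrt n)$. Replace $|\beta_j|$ in \eqref{eq:refit} by $|\beta_j-\hat\beta_{\mathrm L,j}|$, and write the solution as $\bL+\hat\delta$. Its KKT conditions show that $\hat\delta$ minimizes
\begin{align*}
\frac1{2n}\|y-X\bL-X\delta\|_2^2+\frac12\sum_{j\in E}a_j^2\delta_j^2,
\qquad a_j^2=\frac{\sigma w_j}{\sqrt n\,|\hat\delta_j|},
\end{align*}
over $\delta_{-E}=0$. When $\hat\delta_j=0$, we take $a_j=\infty$, meaning the constraint $\delta_j=0$. Up to this limiting convention, $\bL+\hat\delta$ is a generalized Lasso--Ridge estimator of \citet{liu2026a} with a data dependent diagonal penalty.

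Theorem~\ref{thm:main} holds for this estimator, with $72$ and $18$ doubled. Indeed, let $\hat b$ be the Lasso in standard units. Proposition~\ref{prop:deterministic} is deterministic, so it applies with $y-Z\hat b$ and $\mu-Z\hat b$ in place of $y$ and $\mu$. This replaces $Q(b^E)$ by $Q(b^E-\hat b)$. By Proposition~\ref{prop:lasso}, $w_j=0$ whenever $|\hat b_j|\ge1$, and so
\begin{align*}
Q(b^E-\hat b)\le2Q(b^E)+2|E|.
\end{align*}
The rest of the proof is unchanged.

\subsection{Screening and estimation}

Because Theorem~\ref{thm:main} covers every selector, it converts any guarantee for screening into a guarantee for estimation. For a nonempty set $\Theta$ of $m$-sparse vectors, with $\mu=X\beta_0$, define
\begin{gather*}
\mathcal S(\Theta)\coloneqq\inf_{E:\,|E|\le m}\ \sup_{\beta_0\in\Theta}(\cB+\cV),
\qquad
\mathcal M(\Theta)\coloneqq\inf_{\hat\beta}\sup_{\beta_0\in\Theta}R(\hat\beta),\\
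\mathcal I(\Theta)\coloneqq\sup_{\beta_0\in\Theta}\sum_{j=1}^p\min\{\beta_{0,j}^2,\sigma^2/n\}.
\end{gather*}
These are the minimax screening risk, the minimax prediction risk, and the largest ideal risk in the sense of \citet{donoho1994}.

\begin{corollary}[Equivalence at the same noise level]
\label{cor:equivalence}
Under Assumptions~\ref{ass:model} and~\ref{ass:design}, for every such $\Theta$,
\begin{align*}
\kappa^{-2}\mathcal S(\Theta)\lesssim\mathcal M(\Theta)+\mathcal I(\Theta)\lesssim\kappa^2\mathcal S(\Theta).
\end{align*}
\end{corollary}

\begin{proof}
Let $b$ be $\beta_0$ in standard units. Theorem~\ref{thm:main}(a) gives $\mathcal M\lesssim\kappa^2\mathcal S$. By \eqref{eq:v-sparse},
\begin{align*}
\sum_j\min\{b_j^2,1\}\le\|b_{-E}\|_2^2+|E|\le\kappa\|(I-P_E)\mu\|_2^2+|E|,
\end{align*}
so $\mathcal I\le\kappa\mathcal S$.

Conversely, replacing any fitted vector by its nearest $m$-sparse fit $Z\hat b$ multiplies the loss by at most four. Select $E=\{j:|\hat b_j|>1\}$. Considering separately whether $|b_j|\le2$ for $j\notin E$, and whether $|b_j|\ge1/2$ for $j\in E$, we find
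\begin{align*}
b_j^2\one_{\{j\notin E\}}+\one_{\{j\in E\}}\le4\min\{b_j^2,1\}+4(\hat b_j-b_j)^2.
\end{align*}
Sum over $j$, and use $\|(I-P_E)\mu\|_2^2\le\kappa\|b_{-E}\|_2^2$ and $\|\hat b-b\|_2^2\le\kappa\|Z\hat b-\mu\|_2^2$.
\end{proof}

The corollary also explains why Theorem~\ref{thm:main} is consistent with the logarithmic risk inflation of \citet{foster1994}. Over classes of signals that are hard to detect, the logarithm is already present in $\cB+\cV$.

\section{Lower Bounds and Comparison with Earlier Work}
\label{sec:lower}

\subsection{Corrections determined by the signed model}

The expectation analysis of \citet{liu2026a} concerns penalty matrices indexed by the selected support. The resulting correction is a function of $(E,s)$, as is the least squares correction. No such function attains the benchmark.

\begin{proposition}[Signed model corrections lose $\log p$]
\label{prop:signed}
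Let $X=\sqrt nI_n$, with $p=n$ sufficiently large, and let $E$ be the Lasso selector. Suppose that $q\coloneqq2\bar\Phi(\sqrt n\lL/\sigma)$ lies in $[p^{-1},p^{-1/2}]$. For every $\R^p$ valued function $\delta$ of the signed model, there is $\beta_0$ such that
\begin{align*}
R\bigl(\bL+\delta(E,s)\bigr)\ge c\log p\left(\cB+\cV+\frac{\sigma^2}{n}\right).
\end{align*}
\end{proposition}

\begin{proof}
In standard units, $y=b+\varepsilon$, and the Lasso $\hat b$ is soft thresholding at $t=\sqrt n\lL/\sigma$. The hypothesis gives $t^2\asymp\log p$. Draw the $b_j$ independently, equal to $0$ with probability $1-q$ and to each of $\pm2t$ with probability $q/2$. Under this prior,
\begin{align*}
\EE|E|\le2pq,\qquad
\EE\|b_{-E}\|_2^2\le4pq\,t^2\bar\Phi(t)\le3pq,\qquad1\le pq.
\end{align*}

Fix $j$ and condition on all other coordinates of $(b,\varepsilon)$. On $\{j\in E,\ s_j=1\}$, the correction $\delta_j(E,s)$ is then a constant. This event contains both
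\begin{align*}
\{b_j=0,\ t<y_j\le t+1\}\qquad\text{and}\qquad\{b_j=2t,\ |\varepsilon_j|\le1\},
\end{align*}
and each has probability at least $q/4$ for large $p$. On the first, $\hat b_j-b_j>0$. On the second, $\hat b_j-b_j\le1-t$. Throughout at least one of them, $|\hat b_j+\delta_j-b_j|\ge(t-1)/2$. The average risk is therefore at least $pq(t-1)^2/16$, while the average of $\|b_{-E}\|_2^2+|E|+1$ is at most $6pq$. Some $b$ in the support of the prior satisfies the claim.
\end{proof}

\begin{remark}[The usual adaptive Lasso weights]
\label{rem:adaptive}
In the same setting, take $\beta_0=0$ and use the weights $w_j=a/u_j$ for a fixed $a>0$. Given $j\in E$, the event $u_j\ge2a/t$ has probability tending to $e^{-2a}$. On that event the refitted coefficient has absolute value at least $t/2$ in standard units. For large $p$, the risk is thus at least $ce^{-2a}(\log p)\cV$, although $\cB=0$.
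\end{remark}

\subsection{The price of a leading constant close to one}

For an orthogonal design with exact margins, Theorem~\ref{thm:main}(b) with $\eta/18$ in place of $\eta$ gives one refit such that
\begin{align}
R(\hat\beta)\le(1+\eta)\cB+K_*(\eta)\cV
\qquad\text{for all }\beta_0\text{ and all }\eta\in(0,1],
\label{eq:tradeoff}
\end{align}
with $K_*=CK$. Both cases of \eqref{eq:K} are optimal, including the logarithms.

\begin{proposition}[Optimality of $K$]
\label{prop:tradeoff}
Let $n=p=1$ and $X=\sigma=1$, and fix a function $K_*:(0,1]\to(0,\infty)$.
\begin{enumerate}[label=(\alph*)]
\item If every Lasso selector has a refit satisfying \eqref{eq:tradeoff}, then $K_*(\eta)\ge c\eta^{-1}\log^2(e/\eta)$ for all sufficiently small $\eta$.
\item If every selector has a refit satisfying \eqref{eq:tradeoff}, then $K_*(\eta)\ge c\eta^{-2}\log^2(e/\eta)$ for all sufficiently small $\eta$.
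\end{enumerate}
\end{proposition}

\begin{proof}
If the variable is selected when $y\in S$, then \eqref{eq:tradeoff} reads
\begin{align}
\EE_\beta\left[(\hat\beta-\beta)^2\one_S(y)\right]\le\eta\beta^2\PP_\beta(S^c)+K_*(\eta)\PP_\beta(S).
\label{eq:scalar}
\end{align}
Put $c_0=\varphi(1)/8$. For small $\eta$, let $t>e$ solve $\eta=c_0(\log t)/(2t)$, so that $t\asymp\eta^{-1}\log(e/\eta)$. Let $\gamma=(\log t)/t$ and $W=[t,t+\gamma]$. Take $S=\{|y|\ge t\}$ for (a), and $S=W$ for (b). In both cases $W\subseteq S$ and $\PP_0(S)\le2\varphi(t)/t$.

Let $W'=\{y\in W:\hat\beta(y)>t/2\}$. On $W$, we have $\varphi(y)\ge\varphi(t)e^{-t\gamma-\gamma^2/2}\ge\varphi(t)/(2t)$. Hence \eqref{eq:scalar} at $\beta=0$ and $\eta=1$ gives
\begin{align*}
\Leb(W')\le16K_*(1)/t^2\le\gamma/2
\end{align*}
once $t$ is large. At $\beta=t$, the set $W\setminus W'$ then contributes at least
\begin{align*}
\frac{t^2}{4}\,\varphi(1)\,\frac\gamma2=c_0t\log t=2\eta t^2
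\end{align*}
to the left side of \eqref{eq:scalar}. Consequently $K_*(\eta)\PP_t(S)\ge c_0t(\log t)/2$. Use $\PP_t(S)\le1$ for (a), and $\PP_t(S)\le\gamma$ for (b).
\end{proof}

\subsection{Unrestricted designs}

The constants in Theorem~\ref{thm:main} cannot be made independent of the design, whatever estimator is used.

\begin{theorem}[A design condition is necessary]
\label{thm:impossible}
Let $n$ be sufficiently large and $\sigma=1$. Let the $p=2^{n-1}$ columns of $X$ be the vectors in $\{-1,1\}^n$ with first entry one. There are $a>0$ and $\lL>0$ with the following property. For the Lasso selector and the set of one-sparse vectors $\Theta=\{\pm ae_j:j\in[p]\}$,
\begin{align*}
\max_{\beta_0\in\Theta}R_{\mathrm{ind}}\le\frac{20}{n},
\qquad
\inf_{\hat\beta}\max_{\beta_0\in\Theta}R(\hat\beta)\ge\frac{c\sqrt{\log\log p}}{n}.
\end{align*}
The infimum is over all estimators based on $y$.
\end{theorem}

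\begin{proof}
Define $a>0$ by $n\varphi(a)=1$, so that $a^2\asymp\log n\asymp\log\log p$. The means under consideration are $\mu=az$ with $z\in\{-1,1\}^n$.

\medskip\noindent\emph{Step 1: The risk of any estimator.}
Draw $z$ uniformly. The best guess of $z_i$ is $\sign(y_i)$, and it is wrong with probability $\bar\Phi(a)$. Any estimator $\hat\mu$ has $(\hat\mu_i-az_i)^2\ge a^2$ when $z_i\hat\mu_i\le0$. Hence its average squared error is at least
\begin{align*}
na^2\bar\Phi(a)\ge na\varphi(a)/2=a/2.
\end{align*}

\medskip\noindent\emph{Step 2: The selected subspace.}
For this design, $\|X^\top r\|_\infty=\|r\|_1$. The Lasso residual $r$ is therefore the projection of $y$ onto the $\ell_1$ ball of radius $n\lL$. Define
\begin{align*}
\hat f(\theta)=\frac1n\sum_{i=1}^n(|y_i|-\theta)_+,\qquad
f(\theta)=\EE\hat f(\theta),\qquad
\theta_\pm=\frac{\log a\pm1}{a}.
\end{align*}
The function $f$ does not depend on $z$. Choose $\lL=f((\log a)/a)$. Since $f'\le-1/2$ on $[0,a]$, we have $f(\theta_-)\ge\lL+1/(2a)$ and $f(\theta_+)\le\lL-1/(2a)$. Each $\hat f(\theta)$ is $n^{-1/2}$-Lipschitz in $y$. By Gaussian concentration, the event $\Omega=\{\hat f(\theta_+)<\lL<\hat f(\theta_-)\}$ satisfies
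\begin{align*}
\PP(\Omega^c)\le2\exp\{-n/(8a^2)\}.
\end{align*}

On $\Omega$, the residual is obtained by soft thresholding $y$ at some $\hat\theta\in(\theta_-,\theta_+)$, and $\|r\|_1=n\lL$. Put $J=\{i:|y_i|\le\hat\theta\}$. A column belongs to $E$ exactly when it, or its negative, agrees with $\sign(y)$ outside $J$. The span of $X_E$ thus consists of the vectors that are proportional to $\sign(y)$ outside $J$ and arbitrary on $J$. It follows that
\begin{align*}
\rank(X_E)&\le1+\#\{i:|y_i|\le\theta_+\},\\
\|(I-P_E)\mu\|_2^2&\le4a^2\,\#\{i:z_iy_i<-\theta_-\}.
\end{align*}

\medskip\noindent\emph{Step 3: The independent copy.}
For large $n$, the inequality $\bar\Phi(x)\le\varphi(x)/x$ gives
\begin{align*}
\PP(|y_i|\le\theta_+)&\le\bar\Phi(a-\theta_+)\le\frac{2\varphi(a)e^{a\theta_+}}{a}=\frac{2e}{n},\\
\PP(z_iy_i<-\theta_-)&=\bar\Phi(a+\theta_-)\le\frac{\varphi(a)e^{-a\theta_-}}{a}=\frac{e}{na^2}.
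\end{align*}
By \eqref{eq:independent}, $nR_{\mathrm{ind}}\le1+6e+(na^2+n)\PP(\Omega^c)\le20$ for large $n$.
\end{proof}

This design is not in general position, and its equicorrelation columns can be dependent. Keeping a basis of them gives a selector with $|E|\le n$ and $\cB+\cV=R_{\mathrm{ind}}$, to which the same conclusion applies.

\subsection{Relation to the literature on refitting and selective inference}

The closest result for a generic selector is Theorem~4 of \citet{belloni2013}. Under Gaussian noise and sparse eigenvalue conditions, it bounds the loss of least squares in probability, with a term $\sigma^2\hat m(\log p)/n$ for $\hat m$ falsely selected variables. Proposition~\ref{prop:signed} shows that a logarithmic loss is intrinsic to least squares, and Theorem~\ref{thm:main} removes it by changing the refit. The bounds of \citet{liu2026a,liu2026b} allow more general noise. They are specific to the Lasso and depend on the complexity of a localization class. \citet{vandegeer2011} analyze the adaptive Lasso in possibly misspecified models. Multistage methods such as those of \citet{zhang2010} and \citet{fan2018} attain rates free of $\log p$ for sufficiently strong signals. Those guarantees belong to the particular procedures and do not compare a given selector with its own independent refit.

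The conditioning in Section~\ref{subsec:line} comes from selective inference \citep{fithian2014,lee2016}, and conditioning only on the selection of one variable appears in \citet{liu2018}. Conditional maximum likelihood also shrinks an estimate more strongly near the selection boundary. \citet{reid2017} study it for orthogonal designs and prove a worst case risk bound after Benjamini--Hochberg selection. The same boundary gives polyhedral confidence intervals infinite expected length \citep{kivaranovic2021}. Proposition~\ref{prop:shrinkage} shows that, for prediction, its cost can be charged to the signal that the selector misses.

Rerunning a procedure on perturbed data is the basis of generalized degrees of freedom \citep{ye1998} and stability selection \citep{meinshausen2010}. Randomizing the response before selection \citep{tian2018,rasines2023} can make selection and refitting exactly independent, but it changes the selected model. The new elements here are the margin weights, the inequality \eqref{eq:exponential} for arbitrary selection sets, and the resulting comparison with $R_{\mathrm{ind}}$ at every mean vector.

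\section{Conclusion}

Under Gaussian noise of known variance and bounded sparse eigenvalues, any selection rule of admissible size can be followed by a convex refit whose risk is at most a constant multiple of the risk of refitting on fresh data. The refit needs one number per selected variable, its selection margin. For the Lasso this number is read from the size of the coefficient, which a correction based on $(E,s)$ discards. The numerical constants have not been optimized, and we do not claim that the refit dominates the Lasso at every mean. For unrestricted designs the optimal factor remains open. Theorem~\ref{thm:impossible} shows that it is at least of order $\sqrt{\log\log p}$, and Lemma~\ref{lem:least-squares} shows that it is at most of order $\log p$, up to an additive term of order $\sigma^2/(np)$.

\appendix

\section{Proofs of Technical Lemmas}

All three lemmas are stated in standard units.

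\begin{lemma}[The weight function]
\label{lem:weight}
For $d\in[0,1]$ and $x>0$,
\begin{align*}
(x-T(d))_+^2\le24\,\frac{e^{dx}-1}{x}.
\end{align*}
\end{lemma}

\begin{proof}
We may assume that $d>0$ and $x>T(d)$. Then $u=dx$ exceeds $6\log(1/d)$, so $d^{-3}\le e^{u/2}$. Since $\sinh(u/2)\ge u^3/48$,
\begin{align*}
x^3=u^3d^{-3}\le u^3e^{u/2}\le48e^{u/2}\sinh(u/2)=24(e^u-1).
\end{align*}
Divide by $x$ and use $(x-T(d))_+\le x$.
\end{proof}

\begin{lemma}[Small margins are rare]
\label{lem:margin}
For every selector, every $\mu$, every $j$ and every $\delta\in(0,1/2]$,
\begin{align*}
\PP(j\in E,\ d_j\le\delta)\lesssim(\delta+1/N)(1-q_j)^{3/4}.
\end{align*}
For a monotone selector, the bound also holds with $q_j$ in place of $1-q_j$.
\end{lemma}

\begin{proof}
Condition on $\varepsilon^\perp$, with the notation of Section~\ref{subsec:line}. By reflection and a union bound, it suffices to treat $d^-$. For $k\in\mathbb Z$, put
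\begin{align*}
D_k=\{x\in S\cap[k,k+1):\ d^-(x)\le\delta\},\qquad J_k=[k-1,k+2).
\end{align*}
We claim that
\begin{align}
\Leb(D_k)\le(\delta+1/N)\min\{1,\ 2\Leb(J_k\setminus S)\}.
\label{eq:cell}
\end{align}

Suppose first that $N=\infty$ and $D_k\ne\varnothing$. For each $x\in D_k$, the set $D_k\cap[k,x)$ is contained in $S\cap[x-1,x)$, so it has measure at most $\delta$. Letting $x$ approach $\sup D_k$ within $D_k$ gives $\Leb(D_k)\le\delta$. Also $\Leb(J_k\setminus S)\ge1-\delta\ge1/2$. This proves \eqref{eq:cell}.

For finite $N$, consider a coset $u+N^{-1}\mathbb Z$ that meets $D_k$, and let $x$ be its largest point in $D_k$. At most $\delta N$ of the points $x-1/N,\dots,x-1$ belong to $S$. The coset therefore has at most $\delta N+1$ points in $D_k$ and at least $N/2$ points in $J_k\setminus S$. Integrating over $u\in[0,1/N)$ proves \eqref{eq:cell}.

For $x\in[k,k+1)$ and $x'\in J_k$, we have $|x-x'|\le2$, and hence $\varphi(x)\le e^{2|x'|}\varphi(x')$. Together with \eqref{eq:cell}, this gives
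\begin{align*}
\int_{D_k}\varphi\le2(\delta+1/N)\int_{J_k\setminus S}e^{2|x'|}\varphi(x')\,dx'.
\end{align*}
Every real number lies in three of the intervals $J_k$. Summing over $k$ and averaging over $\varepsilon^\perp$, we obtain
\begin{align*}
\PP(j\in E,\ d_j^-\le\delta)\le6(\delta+1/N)\,\EE\left[e^{2|\xi_j|}\one_{\{j\notin E\}}\right].
\end{align*}
H\"older's inequality with exponents $4$ and $4/3$ proves the first assertion.

If the selector is monotone and $x\in D_k$, then $S$ contains $[x,x+1]$ or $[x-1,x]$. Thus $\Leb(J_k\cap S)\ge1$, and \eqref{eq:cell} gives $\Leb(D_k)\le(\delta+1/N)\Leb(J_k\cap S)$. Repeat the preceding paragraph with $J_k\cap S$ in place of $J_k\setminus S$.
\end{proof}

\begin{lemma}[Least squares on a selected set]
\label{lem:least-squares}
For every design and every selector,
\begin{align*}
\EE\left(\|P_E\varepsilon\|_2^2-4|E|\log(4p^2)\right)_+\le\frac3p.
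\end{align*}
\end{lemma}

\begin{proof}
This is the standard union bound. For fixed $F$, the variable $\|P_F\varepsilon\|_2^2$ is chi-squared with at most $|F|$ degrees of freedom, so $\EE\exp(\|P_F\varepsilon\|_2^2/4)\le2^{|F|/2}$. The empty model contributes zero. Using $u_+\le4e^{u/4}$, the expectation is at most
\begin{align*}
4\sum_{F\ne\varnothing}2^{|F|/2}(4p^2)^{-|F|}
\le4\sum_{k\ge1}\left(\frac{\sqrt2}{4p}\right)^k\le\frac3p.
\end{align*}
This proves the lemma.
\end{proof}

\end{document}
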